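# Adaptive Gaussianization for spatially varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu and Cui gave a pointwise normal limit, with variance governed by the Fisher information $I$, for an estimator of spatially varying coefficients under an unknown smooth error density. We strengthen this to a statement about the whole sample. The errors are independent with an arbitrary common law, and are independent of a bounded, nondegenerate random design on a $d$-dimensional cube. The coefficients have Hölder smoothness $\alpha>d/2$. We construct one randomized transformation of the responses that uses neither the error law nor $\alpha$. With probability tending to one, its output equals, up to a common additive constant, a sample from the same model with Gaussian errors whose variance tends to $1/I$. Local linear smoothing of the output recovers the earlier limit for every error law with mean zero and finite variance, and gives simultaneous intervals for the smoothed slopes. The variance $1/I$ cannot be lowered, and the constant cannot in general be removed. The condition $\alpha>d/2$ is necessary whenever $I$ is finite and the error score is not normally distributed.

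**Keywords:** adaptive estimation; comparison of experiments; Fisher information; spatially varying coefficient models

**Mathematics Subject Classification:** 62G05, 62B15

## 1. Introduction

A regression relationship observed over a region may change from place to place. The spatially varying coefficient model describes this by

$$y_i=x_i^\top\beta(u_i)+\varepsilon_i,\qquad i=1,\dots,n.\tag{1.1}$$

Here $u_i\in D=[0,1]^d$ is a location, $x_i\in\mathbb R^p$ is a covariate vector with $x_{i1}=1$, and the errors are independent with unknown law $F$. The spatial case is $d=2$. The standard estimators are geographically weighted regression [1] and its local linear version [2]. Both use least squares, so their variance is proportional to $\operatorname{var}(\varepsilon)$.

Adaptive estimation [3, 4] seeks to replace $\operatorname{var}(\varepsilon)$ by the inverse Fisher information $1/I$ without knowing $F$. Linton and Xiao [5] did this for nonparametric regression, and Chen et al. [6] for varying coefficient models. Liu and Cui [7, Theorem 2.2] stated the corresponding normal limit for (1.1). They assume a finite error variance and a density $f$ with four bounded derivatives and bounded $(\log f)'''$. Recently, Young et al. [8] obtained distributional adaptation for local polynomials when the error law may also depend on the covariates. Each of these results concerns a particular estimator, so a new bandwidth rule, test or confidence band needs a new analysis.

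The comparison of experiments treats all procedures together. Brown and Low [9] and Reiß [10] related Gaussian regression to white noise, and Carter [11] allowed an unknown Gaussian variance. For a known, sufficiently regular error density and $d=1$, Grama and Nussbaum [12] proved equivalence to Gaussian regression with variance $1/I$. For an unknown symmetric density, Cai and Zhou [13] obtained a Gaussian experiment from local medians. Its variance is $1/\{4f(0)^2\}$, which generally exceeds $1/I$.

In this paper we reach the variance $1/I+o(1)$ with $F$ unknown and unrestricted. We construct responses $y_i^*$ such that, with probability tending to one,

$$y_i^*=x_i^\top\beta(u_i)+\hat\sigma(\xi_i-\bar\xi)+\bar\varepsilon\qquad\text{for all }i=1,\dots,n.\tag{1.2}$$

The $\xi_i$ are independent standard normal variables, bars denote sample means, and $\hat\sigma^2\to1/I$. This holds for Hölder smoothness $\alpha>d/2$, and we show that the threshold is sharp. The limit law in [7] follows by applying ordinary local linear smoothing to $y^*$. To our knowledge, (1.2) is the first reduction of the whole sample to a Gaussian one that is both efficient and free of the error law.

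Section 2 gives the construction and the results. Section 3 contains examples, and Section 4 discusses limitations. The conditions and proofs are in Appendix A.

## 2. Adaptive Gaussianization method

For any law $F$, define

$$I=\sup_\psi E\{2\psi'(\varepsilon)-\psi(\varepsilon)^2\}=\sup_\psi\frac{\{E\psi'(\varepsilon)\}^2}{E\psi(\varepsilon)^2}\in(0,\infty],\tag{2.1}$$

where $\psi$ ranges over bounded $C^1$ functions with bounded derivative. If $F$ has an absolutely continuous density $f$, then $I=Es(\varepsilon)^2$ for the score $s=-f'/f$. Otherwise $I=\infty$ [14, Theorem 4.2]. We put $1/\infty=0$.

Let

$$\ell=\lceil\log n\rceil,\qquad m=\exp\sqrt{\log n}.$$

Split the indices into fixed sets $A_1,A_2,A_3$ of size $\lfloor n/\ell\rfloor$ and the remainder $A_4$. Partition $D$ into *blocks*, the largest dyadic cubes of volume at most $m^2/\sqrt n$. Partition it also into *cells*, the largest dyadic cubes of volume at most $m/n$.

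For a site in a given cube, let $z_i\in\mathbb R^r$ be the Kronecker product of $x_i$ with the vector of monomials in $u_i$ of degree at most $\lfloor d/2\rfloor$, computed after rescaling the cube to $[0,1]^d$. For $d=2$ these are the $3p$ local linear regressors. Write $\varphi_v$ for the $N(0,v\,\mathrm{Id})$ density on $\mathbb R^r$.

**Step 1: pilot fit.** In each block, minimize $\sum\log\cosh(y_i-z_i^\top\gamma)$ over $\gamma$, using the sites of $A_1$. This gives a piecewise polynomial $\tilde\beta$ and residuals $e_i=y_i-x_i^\top\tilde\beta(u_i)$.

**Step 2: score estimation.** We use score matching [15, 16]. Let $\phi_1,\phi_2,\dots$ list the sines and cosines with rational frequencies, the frequency of $\phi_j$ being at most $j$. Let $\psi_0=\sum_{j\le\ell}\lambda_j\phi_j$ minimize

$$\frac1{|A_2|}\sum_{i\in A_2}\{\psi_0(e_i)^2-2\psi_0'(e_i)\}+\frac{|\lambda|^2}{\ell}.$$

Let $E^*$ refer to the empirical law of $\{e_i:i\in A_3\}$, and set

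$$\psi=\frac{\psi_0-E^*\psi_0}{E^*\psi_0'},\qquad v_0=E^*\psi^2,\qquad v=v_0+\frac1\ell,$$

$$v_1=\frac{v}{(1-1/\ell)^2},\qquad\hat\sigma^2=\Big(1+\frac4\ell\Big)v_1.$$

**Step 3: cell statistics.** In each cell, with sums over its sites in $A_4$, put

$$G=\sum z_iz_i^\top,\qquad w_i=G^{-1/2}z_i,\qquad T=\sum w_i\psi(e_i),\qquad T'=T\,1\{|T|\le\ell\}.$$

Let $W$ be $T$ plus independent $N(0,\ell^{-1}\mathrm{Id})$ noise.

**Step 4: correction.** The normal approximation to $W$ has error about $m^{-1/2}$, which is too large when accumulated over $n/m$ cells. This step reduces it to about $n^{-1/2}$. For independent draws $e_i^*$ from the empirical law in Step 2, define

$$g^*(t;\vartheta)=E^*\varphi_{1/\ell}\Big(t-\sum w_i\psi(e_i^*+w_i^\top\vartheta)\Big),\qquad g_0=g^*(\cdot\,;0),\qquad g_1=\nabla_\vartheta g^*(\cdot\,;0).$$

Put $P_0=N(0,v\,\mathrm{Id})$, $a_0=g_0/\varphi_v$, $a_1=g_1/\varphi_v$, $S(t)=t/v$ and $B=\{|t|\le\ell\sqrt v\}$. With probability $1-1/\ell$, let $W'=W$. With probability $1/\ell$, draw $W'$ from the law proportional to

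$$1_B\big[1+(\ell-1)\{1-a_0+T'^\top(S-a_1)\}\big]\,dP_0.\tag{2.2}$$

**Step 5: reconstruction.** For all sites of the cell, including those outside $A_4$, set

$$y_i^\dagger=x_i^\top\tilde\beta(u_i)+(1-1/\ell)^{-1}z_i^\top G^{-1/2}W'+\eta_i,$$

where $(\eta_i)$ is an independent centered Gaussian vector with covariances $\hat\sigma^21\{i=j\}-v_1z_i^\top G^{-1}z_j$. Finally, let

$$y_i^*=y_i^\dagger-\overline{y^\dagger}+\bar y.$$

Different cells use independent randomization. If any step is undefined, put $y^*=y$. If Step 1 or 2 is undefined, also put $\hat\sigma=1$.

Localizing with a pilot sample is standard in the comparison of experiments [17]. Signed kernels have been used to convert one known noise law into another by Lou et al. [18]. The specific device here is (2.2), which gives up a vanishing fraction of the information to correct both the law of $W$ and its first derivative in the parameter.

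The conditions in Appendix A require independent sampling, a bounded and nondegenerate design, and coefficients in a Hölder ball $\mathcal H(\alpha,M)$. They place no restriction on $F$.

**Proposition 2.1.** *Under conditions 1)–4) with $\alpha>d/2$, $\hat\sigma^2\to1/I$ in probability, uniformly over $\beta\in\mathcal H(\alpha,M)$.*

**Theorem 2.1.** *Let conditions 1)–4) hold with $\alpha>d/2$, and let $F$ be any law on $\mathbb R$. There is an $n_0$ such that the following holds for all $n\ge n_0$ and $\beta\in\mathcal H(\alpha,M)$. On an extension of the probability space there is a standard normal vector $(\xi_1,\dots,\xi_n)$, independent of the design and $\hat\sigma$, for which (1.2) holds with probability at least $1-m^{-1/3}$.*

Thus any statistic that is unchanged by adding a constant to all responses has, when computed from $y^*$, its Gaussian-model law up to $m^{-1/3}$ in total variation. If the errors have mean zero and finite variance, the common term $\bar\varepsilon-\hat\sigma\bar\xi$ is $O_p(n^{-1/2})$.

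To recover the limit in [7], take $d=2$ and a bounded, nonnegative, compactly supported kernel $K$. Put $\gamma_{ij}=\int u_1^iK^j(|u|)\,du$, and assume $\gamma_{01}>0$. Let $\theta$ stack $\beta(u_0)$, $\partial_1\beta(u_0)$ and $\partial_2\beta(u_0)$, and let $H=\operatorname{diag}(1,h,h)\otimes\mathrm{Id}_p$. Let $\hat\theta$ be the local linear least squares estimator computed from $y^*$ with weights $K(|u_i-u_0|/h)$.

**Corollary 2.1.** *Let conditions 1)–3) hold with $d=2$, let $\beta\in C^2(D)$, and let $F$ have mean zero and finite variance. Suppose that the location density $q$ and $\Gamma(u)=E(xx^\top\mid u)$ are continuous at an interior point $u_0$. If $h\to0$ and $nh^2\to\infty$, then*

$$\sqrt{nh^2}\,\{H(\hat\theta-\theta)-h^2\mathbf b+o_p(h^2)\}\xrightarrow{D}N\Big(0,\frac{\Omega\otimes\Gamma(u_0)^{-1}}{I\,q(u_0)}\Big),$$

*where*

$$\mathbf b=\frac{\gamma_{21}}{2\gamma_{01}}(1,0,0)^\top\otimes(\partial_1^2+\partial_2^2)\beta(u_0),\qquad\Omega=\operatorname{diag}\Big(\frac{\gamma_{02}}{\gamma_{01}^2},\frac{\gamma_{22}}{\gamma_{21}^2},\frac{\gamma_{22}}{\gamma_{21}^2}\Big).$$

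*For the coordinates other than the intercept $\beta_1(u_0)$, no condition on $F$ is needed.*

These are the bias and covariance of [7, Theorem 2.2]. If $q$ and $\Gamma$ are nondegenerate only near $u_0$, the construction can be applied to the observations in a small fixed square around $u_0$.

Call (1.1) with $N(0,\tau)$ errors the *Gaussian model of variance $\tau$*. Say that $\tau>0$ is *attainable* if some randomized transformation of the data reproduces the centered responses $(y_i-\bar y)_i$ of that model, jointly with the design, with total variation error tending to zero uniformly over $\mathcal H(\alpha,M)$. The transformation must leave the design unchanged, and may depend on $F$ but not on $\beta$.

Adding independent normal noise of variance $(\tau-\hat\sigma^2)_+$ to $y^*$ shows that every $\tau>1/I$ is attainable when $\alpha>d/2$. For regular densities there is also a comparison in the opposite direction.

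**Theorem 2.2.** *Let conditions 1)–4) hold with $\alpha>d/2$. Suppose that $\sqrt f$ has two square integrable weak derivatives and that $Ee^{c|s(\varepsilon)|}<\infty$ for some $c>0$. For each $0<\tau<1/I$, a randomized transformation depending on $F$ and $\tau$ maps the Gaussian model of variance $\tau$ to (1.1), with total variation error tending to zero uniformly over $\mathcal H(\alpha,M)$.*

The last result shows that the variance, the smoothness threshold and the common term in Theorem 2.1 are all necessary.

**Theorem 2.3.** *Let conditions 1)–4) hold.*

*(a) If $I<\infty$, no $\tau<1/I$ is attainable.*

*(b) If $\alpha\le d/2$, $I<\infty$ and $s(\varepsilon)$ is not normally distributed, then some $\tau>1/I$ is not attainable.*

*(c) No transformation free of $F$ satisfies Proposition 2.1 and Theorem 2.1, for all $F$ with mean zero and finite variance, with (1.2) replaced by $y_i^*=x_i^\top\beta(u_i)+\hat\sigma\xi_i$.*

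## 3. Examples

**Example 1. (Error laws)** Table 1 compares the noise variance before and after the transformation. The first three laws are used in the simulations of [7]. The last four fall outside the conditions of that paper. Theorem 2.1 covers all six.

**Table 1.** Error variance and limiting variance after transformation.

| Law of $\varepsilon$ | $\operatorname{var}(\varepsilon)$ | $1/I$ |
|---|---|---|
| $N(0,1)$ | $1$ | $1$ |
| $t_3$ | $3$ | $3/2$ |
| centered standard lognormal | $e(e-1)$ | $1/(2e^2)$ |
| standard Laplace | $2$ | $1$ |
| standard Cauchy | undefined | $2$ |
| uniform on $[-1,1]$ | $1/3$ | $0$ |

**Example 2. (Simultaneous intervals)** Under the conditions of Theorem 2.1, take any finite family of local linear estimates $l^\top y^*$ of the slopes $\beta_2,\dots,\beta_p$. The locations and bandwidths may depend on the design, and their number may grow arbitrarily fast.

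Let $c_a$ be the conditional $1-a$ quantile of $\max_l|l^\top\xi|/|l|$ given the design, which can be simulated. Each weight vector $l$ sums to zero. By (1.2), the intervals

$$l^\top y^*\pm c_a\hat\sigma|l|$$

cover all the smoothed slopes $\sum_il_ix_i^\top\beta(u_i)$ with probability within $m^{-1/3}$ of $1-a$.

## 4. Concluding remarks

When the coefficients have smoothness above $d/2$, adaptation to the error law can be carried out once, before a smoother or test is chosen. The cost is a vanishing increase in variance and a common shift of the intercept.

The result is asymptotic. The tuning sequences were chosen for the proof, and we make no claim about performance at moderate sample sizes. Our estimator differs from the modal EM estimator of [7], which we do not analyze. Unlike [8], we require errors independent of the design. Theorems 2.1 and 2.2 do not assert equivalence at the exact variance $1/I$.

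## References

1. C. Brunsdon, A. S. Fotheringham, M. E. Charlton, Geographically weighted regression: a method for exploring spatial nonstationarity, *Geogr. Anal.*, **28** (1996), 281–298.
2. N. Wang, C. L. Mei, X. D. Yan, Local linear estimation of spatially varying coefficient models: an improvement on the geographically weighted regression technique, *Environ. Plann. A*, **40** (2008), 986–1005.
3. C. J. Stone, Adaptive maximum likelihood estimators of a location parameter, *Ann. Statist.*, **3** (1975), 267–284.
4. P. J. Bickel, On adaptive estimation, *Ann. Statist.*, **10** (1982), 647–671.
5. O. Linton, Z. Xiao, A nonparametric regression estimator that adapts to error distribution of unknown form, *Economet. Theory*, **23** (2007), 371–413.
6. Y. Chen, Q. Wang, W. Yao, Adaptive estimation for varying coefficient models, *J. Multivar. Anal.*, **137** (2015), 17–31.
7. H. Liu, X. Cui, Adaptive estimation for spatially varying coefficient models, *AIMS Math.*, **8** (2023), 13923–13942.
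8. E. H. Young, R. D. Shah, R. J. Samworth, Outrigger local polynomial regression, arXiv:2603.11282, 2026.
9. L. D. Brown, M. G. Low, Asymptotic equivalence of nonparametric regression and white noise, *Ann. Statist.*, **24** (1996), 2384–2398.
10. M. Reiß, Asymptotic equivalence for nonparametric regression with multivariate and random design, *Ann. Statist.*, **36** (2008), 1957–1982.
11. A. V. Carter, Asymptotic approximation of nonparametric regression experiments with unknown variances, *Ann. Statist.*, **35** (2007), 1644–1673.
12. I. Grama, M. Nussbaum, Asymptotic equivalence for nonparametric regression, *Math. Methods Statist.*, **11** (2002), 1–36.
13. T. T. Cai, H. H. Zhou, Asymptotic equivalence and adaptive estimation for robust nonparametric regression, *Ann. Statist.*, **37** (2009), 3204–3235.
14. P. J. Huber, *Robust statistics*, Wiley, 1981.
15. D. D. Cox, A penalty method for nonparametric estimation of the logarithmic derivative of a density function, *Ann. Inst. Statist. Math.*, **37** (1985), 271–288.
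16. A. Hyvärinen, Estimation of non-normalized statistical models by score matching, *J. Mach. Learn. Res.*, **6** (2005), 695–709.
17. M. Nussbaum, Asymptotic equivalence of density estimation and Gaussian white noise, *Ann. Statist.*, **24** (1996), 2399–2430.
18. M. Lou, G. Bresler, A. Pananjady, Computationally efficient reductions between some statistical models, arXiv preprint, 2024.
19. L. D. Brown, C.-H. Zhang, Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2, *Ann. Statist.*, **26** (1998), 279–287.
20. A. W. van der Vaart, *Asymptotic statistics*, Cambridge University Press, 1998.

## A. Appendix

We use the following conditions.

1) The triples $(u_i,x_i,\varepsilon_i)$ are independent and identically distributed, and $\varepsilon_i$ is independent of $(u_i,x_i)$.
2) The density $q$ of $u_i$ is bounded away from zero and infinity on $D$.
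3) The vector $x_i$ is bounded, $x_{i1}=1$, and the smallest eigenvalue of $\Gamma(u)$ is bounded away from zero.
4) $\beta\in\mathcal H(\alpha,M)$, where $\alpha,M>0$. That is, the derivatives of each coefficient up to order $\lceil\alpha\rceil-1$ are bounded by $M$, and those of that order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $M$.

Positive constants $C,c$ may depend on $F,\alpha,M,d,p$ and the design bounds, but not on $n$, $\beta$ or the cube. We take $n$ large. We write $\tilde O(a)$ for a quantity bounded by $\ell^Ca$, and call a quantity *negligible* if it is $O(e^{-c\ell^2})$. Note that $\ell^C=o(m^c)$ and $m^C=o(n^c)$ for all $C,c$. Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation.

Until the proof of Theorem 2.3, we may assume $d/2<\alpha\le\lfloor d/2\rfloor+1$, enlarging $M$ if necessary. On a cube of volume $V$, each coefficient is then within $CV^{\alpha/d}$ of a polynomial of degree $\lfloor d/2\rfloor$.

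Moving a constant from the errors to the intercept changes neither the data nor (1.2). For Proposition 2.1 and Theorem 2.1 we may therefore assume $E\tanh\varepsilon=0$. Put

$$\Delta_i=x_i^\top(\beta-\tilde\beta)(u_i),\qquad\delta=\ell^2n^{-1/4}/m,$$

so that $e_i=\varepsilon_i+\Delta_i$. Let $G^+$ be the sum of $z_iz_i^\top$ over all sites of a cell.

**Lemma A.1.** *Outside an event of negligible probability, $\max_i|\Delta_i|\le\delta$, and every cell has at most $Cm$ sites and satisfies $G\succeq cm\,\mathrm{Id}$ and $G^+\preceq(1+4/\ell)G$.*

*Proof.* Consider a cube of volume $V$ and a subsample of size $n'$, and put $N=n'V$. By conditions 2) and 3), the expected Gram matrix is at least $cN\,\mathrm{Id}$. If $N\ge\ell^2$, Bernstein's inequality shows that its entries, which include the number of sites, deviate from their means by $O(\ell\sqrt N)$ except with negligible probability. For cells the relative error is $O(\ell m^{-1/2})=o(1/\ell)$. Since $n/|A_4|\le(1-3/\ell)^{-1}$, the assertions about cells follow.

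For a block and the subsample $A_1$, we have $N\asymp\sqrt n\,m^2/\ell$. Let $\gamma$ contain the coefficients of the polynomial approximation to $\beta$. Since $E\tanh\varepsilon=0$, Bernstein's inequality bounds the gradient of the loss at $\gamma$ by $C(\ell\sqrt N+NV^{\alpha/d})$.

Choose $A$ with $P(|\varepsilon|\le A)\ge1/2$. On the unit ball around $\gamma$, the Hessian is at least

$$c\sum z_iz_i^\top1\{|\varepsilon_i|\le A\}\succeq c'N\,\mathrm{Id},$$

again by Bernstein's inequality. By convexity the minimizer is within $C(\ell N^{-1/2}+V^{\alpha/d})$ of $\gamma$. This is $o(\delta)$ because $\alpha/d>1/2$. A union bound over the cubes finishes the proof. ∎

Below, expectations such as $E\psi(\varepsilon)$ integrate over a fresh error with $\psi$ held fixed.

**Proof of Proposition 2.1:** Condition on the design and the errors in $A_1$, on the event of Lemma A.1. The normal equations in Step 2 give $|\lambda|\le\ell^{5/2}$. Hence $|\psi_0|\le\ell^3$, and the first three derivatives of $\psi_0$ are $\tilde O(1)$.

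Write $R(\psi)=E(2\psi'-\psi^2)$. The supremum of $R$ over finite combinations of the $\phi_j$ is $I$. To see this, cut off a test function smoothly, extend it periodically with period a large integer multiple of $2\pi$, and take Fejér means.

By Hoeffding's inequality and $|\Delta_i|\le\delta$, the averages of $\phi_j\phi_{j'}$ and $\phi_j'$ over $A_2$ are within $\tilde O(n^{-1/4})$ of their expectations under $F$, except with negligible probability. Comparing $\psi_0$ with any fixed finite combination gives $R(\psi_0)\to I$. Since

$$R(\psi_0)\le(E\psi_0')^2/\operatorname{var}\psi_0\le I,\qquad E\psi_0'\ge R(\psi_0)/2,$$

we obtain $\operatorname{var}\psi_0/(E\psi_0')^2\to1/I$ and $E\psi_0'\ge c$.

Now condition also on $A_2$. Let $\bar\Delta$ be the average of $\Delta_i$ over $A_3$, and put $\chi=\psi_0/\ell^3$. For a smooth function $g$, the conditional mean of $E^*g$ is $Eg(\varepsilon+\bar\Delta)+O(\|g''\|_\infty\delta^2)$, because the linear terms cancel. The deviation from this mean is at most $\|g\|_\infty\ell\sqrt{j/|A_3|}$, except with probability $2e^{-j\ell^2/2}$. Outside an event of negligible probability, it follows that for all $j\ge1$,

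$$|E^*g-Eg(\varepsilon+\bar\Delta)|\le j^3\ell^Cn^{-1/2},\qquad g\in\{\chi^j,(\chi^j)'\}.\tag{A.1}$$

The cases $j=1,2$ and the bound $|\bar\Delta|\le\delta$ give $E^*\psi_0'\ge c$ and $v_0\to1/I$. Hence $\hat\sigma^2\to1/I$. All bounds are uniform in $\beta$. ∎

Let $\mathcal F$ be generated by the design and the errors in $A_1\cup A_2\cup A_3$. Let $\mathcal E\in\mathcal F$ be the event on which all the preceding bounds hold. Its complement has negligible probability. On $\mathcal E$ we have $1/\ell\le v\le C$, and $\psi$ and its first three derivatives are $\tilde O(1)$.

Choose a complex disc $|a|\le\ell^{-C}$ small enough that $|a\psi|\le1/4$ and $|a|/E^*\psi_0'\le\ell^{-3}$. On this disc define

$$\kappa_0(a)=\log E^*e^{a\psi},\qquad\kappa_1(a)=\frac{aE^*(\psi'e^{a\psi})}{E^*e^{a\psi}}.$$

Since $E^*\psi=0$ and $E^*\psi'=1$,

$$\kappa_0(a)=v_0a^2/2+\tilde O(|a|^3),\qquad\kappa_1(a)=a+\tilde O(|a|^2).\tag{A.2}$$

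**Lemma A.2.** *On $\mathcal E$ there is an $\mathcal F$-measurable number $\mu=O(\delta)$ such that, for $a$ in the disc and real $t$,*

$$\log Ee^{a\psi(\varepsilon+\mu+t)}=\kappa_0(a)+t\kappa_1(a)+\tilde O\big\{n^{-1/2}|a|^2+|a|(n^{-1/2}|t|+t^2)\big\}.\tag{A.3}$$

*Proof.* By (A.1), $E\psi(\varepsilon+\bar\Delta)=\tilde O(n^{-1/2})$ and $E\psi'(\varepsilon+\bar\Delta)=1+o(1)$. Since $\psi''=\tilde O(1)$, the equation $E\psi(\varepsilon+\mu)=0$ has a locally unique solution $\mu=\bar\Delta+\tilde O(n^{-1/2})$.

Sum the exponential series using (A.1), and replace $\bar\Delta$ by $\mu$. This gives

$$E^*g=Eg(\varepsilon+\mu)+\tilde O(n^{-1/2})$$

for $g=e^{a\psi}$ and $g=(e^{a\psi})'$, uniformly on the disc.

Denote the left side of (A.3) by $\kappa(a,t)$. The analytic functions $\kappa(a,0)-\kappa_0(a)$ and $\partial_t\kappa(a,0)-\kappa_1(a)$ are then $\tilde O(n^{-1/2})$ on the disc. The first has a double zero at the origin, by the choice of $\mu$. The second vanishes there. Schwarz's lemma improves the two bounds to $\tilde O(n^{-1/2}|a|^2)$ and $\tilde O(n^{-1/2}|a|)$. Finally, $\partial_t^2\kappa=\tilde O(|a|)$, and Taylor's formula gives (A.3). ∎

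The next lemma turns bounds on Laplace transforms into relative bounds on densities. For $\zeta=\lambda+\mathrm i\omega\in\mathbb C^r$, put

$$\mathcal Lg(\zeta)=e^{-v\zeta^\top\zeta/2}\int e^{\zeta^\top t}g(t)\,dt.$$

**Lemma A.3.** *Let $1/\ell\le v\le C$, and let $g$ be continuous with $e^{\ell^2|t|}g(t)$ integrable. Suppose that, for $|\lambda|\le\ell^2$,*

*(i) $|\mathcal Lg(\zeta)|\le\epsilon$ when $|\omega|\le\ell^2$;*

*(ii) $|\int e^{\zeta^\top t}g(t)\,dt|\le\ell^C(1+|\omega|)\exp\{v|\lambda|^2/2-|\omega|^2/(2\ell)\}$ for all $\omega$.*

*Then $|g(t)|\le(\epsilon+1/n)\varphi_v(t)$ for $|t|\le v\ell^2$.*

*Proof.* Fourier inversion along $\lambda=t/v$ gives

$$g(t)=(2\pi)^{-r}e^{-|t|^2/(2v)}\int\mathcal Lg(t/v+\mathrm i\omega)\,e^{-v|\omega|^2/2}\,d\omega.$$

By (i), the region $|\omega|\le\ell^2$ contributes at most $\epsilon\varphi_v(t)$. By (ii), the integral over its complement is $O(e^{-\ell^3/4})$. ∎

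We state the effect of the correction for a general $P_0$, since it is used twice.

**Lemma A.4.** *Let $P_0$ be a probability measure with $P_0(B^c)$ negligible. Suppose that*

*(i) $|a_0-1|+|a_1-S|=\tilde O(m^{-1/2})$ on $B$;*

*(ii) $\int_B(a_0-1)\,dP_0$ and $\int_B(a_1-S)\,dP_0$ are negligible;*

*(iii) $W$ has $P_0$-density $a_0+\vartheta^\top a_1+\tilde O(n^{-1/2})$ on $B$, and $P(W\notin B)$ is negligible;*

*(iv) $|T'|\le\ell$ and $ET'=\vartheta+\tilde O(n^{-1/2})$.*

*Then (2.2) is a positive measure. The resulting $W'$ has negligible mass outside $B$, and its $P_0$-density on $B$ is*

$$1+(1-1/\ell)\vartheta^\top S+\tilde O(n^{-1/2}).\tag{A.4}$$

*Proof.* By (i) and (iv), the bracket in (2.2) is $1+o(1)$ on $B$. By (ii), the total mass differs negligibly from one, uniformly in $T'$. Up to $\tilde O(n^{-1/2})$, the density of $W'$ on $B$ is therefore

$$\Big(1-\frac1\ell\Big)(a_0+\vartheta^\top a_1)+\frac1\ell+\Big(1-\frac1\ell\Big)\{1-a_0+\vartheta^\top(S-a_1)\},$$

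which simplifies to (A.4). The replacement draw always lies in $B$. ∎

**Proof of Theorem 2.1:** Condition on $\mathcal F$, on the event $\mathcal E$. The cells are then independent. Each cell lies in a block, so $\tilde\beta$ is polynomial on it. There is thus an $\mathcal F$-measurable vector $\gamma$ such that, at all sites of the cell,

$$\Delta_i-\mu=z_i^\top\gamma+b_i,\qquad|b_i|\le C(m/n)^{\alpha/d}\le n^{-1/2-c}.\tag{A.5}$$

Put $\vartheta=G^{1/2}\gamma$. For the sites in $A_4$ we have $e_i=\varepsilon_i+\mu+w_i^\top\vartheta+b_i$, and

$$\sum w_iw_i^\top=\mathrm{Id},\qquad|w_i|\le Cm^{-1/2},\qquad|\vartheta|^2\le Cm\delta^2=\tilde O(n^{-1/2}).$$

*Laplace transforms.* Let $g_W$ be the density of $W$, and let $|\lambda|,|\omega|\le\ell^2$. Each $w_i^\top\zeta$ lies in the disc of Lemma A.2. By (A.2),

$$\mathcal Lg_0=\exp\Big\{\sum\kappa_0(w_i^\top\zeta)-v_0\zeta^\top\zeta/2\Big\}=1+\tilde O(m^{-1/2}),$$

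$$\mathcal Lg_1=\mathcal Lg_0\sum w_i\kappa_1(w_i^\top\zeta)=\zeta+\tilde O(m^{-1/2}).$$

Apply (A.3) with $a=w_i^\top\zeta$ and $t=w_i^\top\vartheta+b_i=O(\delta)$, and sum over $i$. The remainders, together with the terms $b_i\kappa_1(w_i^\top\zeta)$, total

$$\tilde O\big\{n^{-1/2}+\sqrt m\,(n^{-1/2}\delta+\delta^2+n^{-1/2-c})\big\}=\tilde O(n^{-1/2}).$$

Using the bound on $|\vartheta|^2$, we obtain

$$\mathcal Lg_W=\mathcal Lg_0\exp\Big\{\vartheta^\top\sum w_i\kappa_1(w_i^\top\zeta)+\tilde O(n^{-1/2})\Big\}=\mathcal Lg_0+\vartheta^\top\mathcal Lg_1+\tilde O(n^{-1/2}).$$

*Densities.* In particular, the Laplace transforms of $g_W$ and $g_0$ at real $|\lambda|\le\ell^2$ are at most $2e^{v|\lambda|^2/2}$. Both densities are convolutions with $\varphi_{1/\ell}$, so they satisfy (ii) of Lemma A.3. So does $g_1$, because differentiation in $\vartheta$ inserts a factor $\sum w_i(w_i^\top\zeta)\psi'(e_i^*)=\tilde O(|\zeta|)$ under $E^*$.

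The functions $\varphi_v$ and $S\varphi_v$ also satisfy (ii), with $\mathcal L\varphi_v=1$ and $\mathcal L(S\varphi_v)=\zeta$. Apply Lemma A.3 to

$$g_0-\varphi_v,\qquad g_1-S\varphi_v,\qquad g_W-g_0-\vartheta^\top g_1.$$

Since $B\subset\{|t|\le v\ell^2\}$, this gives (i) and the density formula in (iii) of Lemma A.4.

*Tails.* The same bound on real Laplace transforms and Chernoff's inequality show that $g_W$ and $g_0$ have negligible mass outside $B$, and that $P(|T|>\ell)$ is negligible. Differentiating $g^*$ and using the Cauchy–Schwarz inequality gives

$$\int_{B^c}|g_1|\le\ell^C\Big(\int_{B^c}g_0\Big)^{1/2}.$$

Since $\int g_0=1$ and $\int g_1=0$, condition (ii) of Lemma A.4 follows.

Dividing (A.3) by $a$ and letting $a\to0$ gives $E\psi(\varepsilon+\mu+t)=t+\tilde O(n^{-1/2}|t|+t^2)$. Hence $ET=\vartheta+\tilde O(n^{-1/2})$. As $|T|=\tilde O(\sqrt m)$, truncation changes this mean negligibly, which gives (iv).

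*Combining the cells.* The density of $W'$ is therefore (A.4). On $B$, the law $N((1-1/\ell)\vartheta,v\,\mathrm{Id})$ has a $P_0$-density with the same expansion, and both densities are $1+o(1)$. Both laws have negligible mass outside $B$. Their squared Hellinger distance is thus $\tilde O(1/n)$. There are $O(n/m)$ cells, so replacing every $W'$ by its Gaussian counterpart costs $\tilde O(m^{-1/2})$ in total variation.

The covariance matrix in Step 5 is positive semidefinite, because $G^+\preceq(1+4/\ell)G$. After the replacement, $y^\dagger$ is Gaussian with covariance $\hat\sigma^2\mathrm{Id}_n$ and means $x_i^\top\beta(u_i)-\mu-b_i$. Since $\hat\sigma^2\ge1/\ell$, (A.5) shows that deleting the $b_i$ costs $\tilde O(n^{-c})$.

A conditional maximal coupling now gives a standard normal vector $\xi$ with

$$y_i^\dagger=x_i^\top\beta(u_i)-\mu+\hat\sigma\xi_i\quad\text{for all }i,$$

except with conditional probability $\tilde O(m^{-1/2})$. Off $\mathcal E$, take $\xi$ to be a fresh standard normal vector. Then $\xi$ is independent of $\mathcal F$. Subtracting $\overline{y^\dagger}$ and adding $\bar y$ yields (1.2). ∎

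**Proof of Corollary 2.1:** The local linear smoother is linear and maps a constant response to the intercept. On the event (1.2), $\hat\theta$ is therefore the sum of three terms: the smoother of the noiseless responses, $\hat\sigma$ times the smoother of $\xi$, and $\bar\varepsilon-\hat\sigma\bar\xi=O_p(n^{-1/2})$ in the first coordinate only.

Put $\tilde x_i=(1,(u_i-u_0)^\top/h)^\top\otimes x_i$ and $K_i=K(|u_i-u_0|/h)$. For $j=1,2$, Chebyshev's inequality gives

$$\frac1{nh^2}\sum K_i^j\tilde x_i\tilde x_i^\top\xrightarrow{P}q(u_0)\operatorname{diag}(\gamma_{0j},\gamma_{2j},\gamma_{2j})\otimes\Gamma(u_0).$$

A second order Taylor expansion of $\beta$ and the radial symmetry of the weights show that $H$ times the first term is $H\theta+h^2\mathbf b+o_p(h^2)$. The second term is exactly centered normal given the design and $\hat\sigma$. After scaling by $\sqrt{nh^2}H$, its covariance has the stated limit, by the display and Proposition 2.1. ∎

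**Proof of Theorem 2.2:** Apply Step 1 to the Gaussian data. Condition on the design and $A_1$, on the event of Lemma A.1. Write $\Delta_i=z_i^\top\gamma+b_i$ as in (A.5), with $\mu=0$. Both error laws have finite information, so deleting the $b_i$ from either model costs $O(\sum b_i^2)=o(1)$ in squared Hellinger distance. It suffices to generate $(\varepsilon_i+z_i^\top\gamma)_i$, with $\varepsilon_i\sim F$, in each cell with squared Hellinger error $\tilde O(1/n)$.

Fix $v\in(I,1/\tau)$. For all sites of a cell, now put

$$w_i=(G^+)^{-1/2}z_i,\qquad\vartheta=(1-1/\ell)^{-1}(G^+)^{1/2}\gamma.$$

Least squares on $A_4$ gives an unbiased Gaussian estimate of $\vartheta$. Its covariance is at most $\tau(1+4/\ell)(1-1/\ell)^{-2}\mathrm{Id}\preceq v^{-1}\mathrm{Id}$. Adding independent noise gives $T\sim N(\vartheta,v^{-1}\mathrm{Id})$. Let $T'=T1\{|T|\le\ell\}$.

Let $P_0$ be the product of copies of $F$ over the cell, let $S(e)=\sum w_is(e_i)$, and let $B=\{|S|\le\ell\}$. Let $g_0$ be the density, under $P_0$, of $S$ plus independent $N(0,(v-I)\mathrm{Id})$ noise. Near zero, $\log Ee^{as(\varepsilon)}=Ia^2/2+O(|a|^3)$. Hence $P_0(B^c)$ is negligible, and Lemma A.3 gives $g_0/\varphi_v=1+\tilde O(m^{-1/2})$ on $\{|t|\le2\ell\}$.

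If $vT=t$ with $|t|\le2\ell$, draw $W$ with $P_0$-density $\varphi_{v-I}(t-S)/g_0(t)$. Otherwise draw $W$ from $P_0$. On $\{|t|\le2\ell\}$ the density of $vT$ is $\varphi_v(t)\{1+\vartheta^\top t+\tilde O(n^{-1/2})\}$. So $W$ has $P_0$-density $a_0+\vartheta^\top a_1+\tilde O(n^{-1/2})$, where

$$(a_0,a_1)=\int_{|t|\le2\ell}(1,t)\,\varphi_{v-I}(t-S)\frac{\varphi_v(t)}{g_0(t)}\,dt.$$

These functions are $\tilde O(1)$ everywhere and equal $(1,S)+\tilde O(m^{-1/2})$ on $B$. Their $P_0$-integrals differ negligibly from $(1,0)$. Lemma A.4 therefore applies and produces $W'$ with density (A.4).

It remains to compare (A.4) with the target. Put $\rho(e)=\prod\sqrt{f(e_i)}$ and $\mathbf t=(z_i^\top\gamma)_i$. Taylor's formula in $L^2$ gives

$$\big\|\rho(\cdot-\mathbf t)-\rho\{1+\tfrac12(1-1/\ell)\vartheta^\top S\}\big\|_2\le C\Big(\sum|z_i^\top\gamma|\Big)^2\le Cm^2\delta^2=\tilde O(n^{-1/2}).$$

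On $B$, the square root of (A.4) equals the expression in braces up to $\tilde O(n^{-1/2})$. The contributions from $B^c$ are negligible. The squared Hellinger error is thus $\tilde O(1/n)$. Summing over the cells and adding back $x_i^\top\tilde\beta(u_i)$ completes the proof. ∎

**Proof of Theorem 2.3:** In all three parts we set $\beta_2=\dots=\beta_p=0$.

(a) Choose an affine function $g$ with $Eg(u)=0$ and $Eg(u)^2=1$, and compare $\beta_1=0$ with $\beta_1=g/\sqrt n$. The Hellinger affinity between $F$ and its shift by $t$ is $1-It^2/8+o(t^2)$. Thus the affinity between the two laws of the data tends to $e^{-I/8}$. For centered Gaussian responses it tends to $e^{-1/(8\tau)}$. Randomization cannot decrease affinity, and affinity is continuous in total variation. Hence $\tau\ge1/I$.

(b) We use a sign-guessing problem in the spirit of Brown and Zhang [19]. Divide $D$ into $\lceil n^{1/d}\rceil^d$ equal cubes. Fix a smooth bump supported in the open unit cube and equal to one on a smaller cube, and let $\chi_Q$ be its copy on $Q$. Put

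$$\beta_1=t\sum_Q\omega_Q\chi_Q,\qquad t=\kappa n^{-1/2},\qquad\omega_Q\in\{-1,1\}.$$

Since $\alpha\le d/2$, these functions lie in $\mathcal H(\alpha,M)$ for a small fixed $\kappa>0$. Fix $\lambda\in\mathbb R$ and take the signs independent, with $P(\omega_Q=1)=(1-\lambda t)/2$.

Consider the sites that are alone in their cube and at which its bump equals one. Their expected number is at least $cn$. Moving one site changes their number by at most two, so the variance is $O(n)$ by the Efron–Stein inequality. For some $\varrho\in(0,1/2)$ we can therefore select, from the design and with probability tending to one, a set $\mathcal S$ of $\lfloor\varrho n\rfloor$ such sites. The task is to guess more than half of their signs correctly.

In model (1.1) the signs are independent given the data, so the coordinatewise Bayes rule maximizes the probability of success. Given the design, its indicators of correct guesses are independent and identically distributed, with

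$$E\hat\omega\omega=\int\Big|\frac{1-\lambda t}2f(y-t)-\frac{1+\lambda t}2f(y+t)\Big|\,dy=t\{E|s(\varepsilon)-\lambda|+o(1)\}.$$

By the central limit theorem, the optimal success probability tends to $\Phi(\kappa\sqrt\varrho\,E|s(\varepsilon)-\lambda|)$, where $\Phi$ is the standard normal distribution function.

In the Gaussian model, let $\bar y'$ be the mean of the responses outside $\mathcal S$, and guess $\hat\omega_i=\operatorname{sign}(y_i-\bar y'-\lambda\tau)$. This rule uses only centered responses. Given the design, $\bar y'$ is independent of the signs and errors in $\mathcal S$, and it is $o_p(1)$. The same expansion shows that the success probability tends to $\Phi(\kappa\sqrt\varrho\,E|\xi/\sqrt\tau-\lambda|)$, where $\xi\sim N(0,1)$.

Attainability of $\tau$ thus requires $E|\xi/\sqrt\tau-\lambda|\le E|s(\varepsilon)-\lambda|$ for every $\lambda$. If all $\tau>1/I$ were attainable, then

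$$E|\sqrt I\,\xi-\lambda|\le E|s(\varepsilon)-\lambda|\qquad\text{for all }\lambda.$$

For a centered variable $X$ we have $\int(E|X-\lambda|-|\lambda|)\,d\lambda=EX^2$. Both variables above are centered with variance $I$, so the inequality must be an equality for all $\lambda$. The function $\lambda\mapsto E|X-\lambda|$ determines the law of $X$. Hence $s(\varepsilon)\sim N(0,I)$, contrary to the hypothesis.

(c) Let $\beta_1\equiv\theta$ with $|\theta|<M$. Let $\varepsilon=\lambda(X-5)$, where $\lambda>0$ and $X$ has the standard gamma law of shape 5. This two-parameter model is differentiable in quadratic mean, with linearly independent scores

$$s=\lambda^{-1}(1-4/X),\qquad\lambda^{-1}(X-5)-5s.$$

Their span contains $\varepsilon$. So the sample mean is efficient for $\theta$, and the information bound is $5\lambda^2$. On the other hand, $1/I=3\lambda^2$.

A transformation as in (c) would give $\sqrt n(\overline{y^*}-\theta)\xrightarrow{D}N(0,3\lambda^2)$ at every $(\theta,\lambda)$. By the almost everywhere convolution theorem [20, Theorem 8.9], an estimator with a limit law at every parameter has, at almost every parameter, a limit equal to the efficient normal law convolved with another law. The design and the randomization can be included as ancillary observations. Since $3\lambda^2<5\lambda^2$, this is a contradiction. ∎
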